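\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\top}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calG}{\mathcal{G}}

\title{Clearing Payments in a Financial Contagion Model:\\ A Short Proof of the Uniqueness Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When banks that are indebted to one another default, their payments are fixed by a clearing rule, and this rule may leave the outcome ambiguous. For the pro-rata model of Eisenberg and Noe, Calafiore, Fracastoro and Proskurnikov described all clearing vectors of an arbitrary network and gave a necessary and sufficient condition for there to be only one. We give a short, self-contained proof of both results. It rests on one summation: we add up the balance sheets of the banks that pay at least $t>1$ times as much under one clearing vector as under another, and find that no outside money can reach these banks. The rest follows from conservation of money. The proof uses neither Perron--Frobenius theory nor a fixed-point theorem, and involves no optimization problem or reduction to smaller networks.
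\end{abstract}

\section{Introduction}

The amount that a bank can pay its creditors depends on what it collects from its debtors. After a shock, the payments in a network of banks must therefore be determined jointly. In the model of Eisenberg and Noe~\cite{EN}, each bank pays as much of its debt as it can and divides this sum among its creditors in proportion to their claims. The resulting payments form a \emph{clearing vector}. Such a vector always exists, but there may be several.

Sufficient conditions for uniqueness go back to~\cite{EN}; see also~\cite{GY,KME} and, for other division rules,~\cite{CH}. Calafiore, Fracastoro and Proskurnikov~\cite[Section~4.3]{CFP} proved an exact criterion: the clearing vector is unique if and only if outside assets can reach every non-trivial sink component of the liability graph. They also gave an algorithm that identifies the banks whose payments are determined, and a formula for all clearing vectors. Closely related statements appear in the work of Sonin and Sonin~\cite{SS}, Papp and Wattenhofer~\cite{PW}, Massai, Como and Fagnani~\cite{MCF}, and Besting, Hoefer and Huth~\cite{BHH}. The central step is uniqueness on the part of the network that outside money reaches. The shortest proof of this step known to us is that of Stachurski~\cite{St}, who derives it from Du's fixed-point theorem for concave operators~\cite{Du}.

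The contribution of this paper is a simpler proof of the two theorems of~\cite[Section~4.3]{CFP}, with no additional hypotheses. The central step becomes a single inequality, all of whose terms are nonnegative and whose sum is at most zero (Lemma~\ref{lem.compare}). This inequality shows at once that the payments of the banks reached by outside money are unique and that they are positive. The two ingredients are classical. Comparing one solution with a multiple of another is a standard device for concave operators~\cite{Kr,Ke}, and adding up balance sheets is the method of~\cite{EN}. What we add is their combination, which removes the preparatory results that either one needs when used alone.

Section~\ref{sec.notation} fixes the notation, and Section~\ref{sec.model} recalls the model. Section~\ref{sec.results} states the results, compares the argument with earlier ones, and gives an example. Section~\ref{sec.conclusions} concludes. Complete proofs are in the Appendix; they rely on none of the cited works.

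\section{Preliminaries and notation}\label{sec.notation}

Inequalities, minima and absolute values of vectors are taken entry by entry. The \emph{support} of a vector is the set of indices of its nonzero entries. A square matrix $M\geq 0$ is \emph{stochastic} if $M\one=\one$, where $\one$ is the all-ones vector.

In a finite directed graph, a node $j$ is \emph{reachable} from $i$ if $j=i$ or some walk leads from $i$ to $j$. A set of nodes is reachable if one of its elements is. A set is \emph{closed} if no arc leaves it. A \emph{sink component} is a closed strongly connected component; it is \emph{non-trivial} if it has at least two nodes.

\section{Financial networks}\label{sec.model}

We follow the notation of~\cite{CFP}. Let $\calV$ be a finite set of banks. Bank $i$ owes $\bar p_{ij}\geq 0$ to bank $j$, with $\bar p_{ii}=0$, and has outside assets $c_i\geq 0$. Its total debt is $\bar p_i=\sum_j\bar p_{ij}$. The liability graph $\calG$ has an arc $i\to j$ whenever $\bar p_{ij}>0$. Put
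\[
C^+=\{i:c_i>0\},\qquad S=\{i:\bar p_i=0\}.
\]
The elements of $S$, called \emph{sinks}, are the nodes without outgoing arcs. Since $\calG$ has no self-arcs, they are exactly the trivial sink components.

The stochastic matrix $A=(a_{ij})$ of relative liabilities is given by $a_{ij}=\bar p_{ij}/\bar p_i$ for $i\notin S$. For $i\in S$ we set $a_{ii}=1$ and $a_{ij}=0$ for $j\neq i$. Thus, for $i\ne j$, we have $a_{ij}>0$ if and only if $i\to j$.

\begin{definition}
A \emph{clearing vector} is a fixed point $p\geq 0$ of the map
\[
\Phi(p)=\min(\bar p,\;c+A\tran p).
\]
\end{definition}

Two further sets of banks will be used:
\begin{itemize}
\item $R$ is the set of nodes reachable from $C^+$. It is closed, and $c$ vanishes outside it.
\item $W$ is the set of nodes from which $R\cup S$ is not reachable. Equivalently, $W$ is the largest closed set disjoint from $R\cup S$.
\end{itemize}
Both depend only on $\calG$ and $C^+$, and either may be empty.

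\section{Clearing vectors under the pro-rata rule}\label{sec.results}

\subsection{The dominant clearing vector}

The map $\Phi$ is continuous and nondecreasing, and it sends $[0,\bar p]$ into itself. The iterates $\Phi^k(\bar p)$ therefore decrease to a clearing vector $p^*$. If $0\leq p\leq\Phi(p)$, then $p\leq\Phi^k(\bar p)$ for all $k$, so $p\leq p^*$. Hence $p^*$ is the \emph{dominant} clearing vector of~\cite{CFP}.

\subsection{Uniqueness of the payments: banks reached by outside assets}

The following comparison principle carries the whole argument.

\begin{lemma}\label{lem.compare}
Let $p,q\geq 0$ satisfy $p\leq\Phi(p)$ and $q\geq\Phi(q)$. Then, for every $t>1$,
\[
p_i<t\,q_i\qquad\forall i\in R\setminus S.
\]
Consequently, all clearing vectors coincide on $R$ and are positive on $R\setminus S$.
\end{lemma}

The proof is given in Appendix~\ref{app.proofs}. Its idea is as follows. Let $p$ and $q$ be clearing vectors, and let $N$ be the set of indebted banks with $p_i\geq tq_i$. Under $q$ these banks all default, so they pass on everything they have. In going from $q$ to $p$, their total payment to the other banks is multiplied by at least $t$. But each of their sources of funds, whether an outside asset or a debtor outside $N$, supplies less than $t$ times what it did before. Hence $N$ can have no source of funds at all.

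\subsection{Uniqueness of the payments: the general case}

Outside $R$, money can only go round in circles. Call $u$ a \emph{circulation} if
\[
A\tran u=u,\qquad 0\leq u\leq\bar p,\qquad u_i=0\quad\forall i\in R.
\]
Let $r$ be the vector that equals $p^*$ on $R$ and zero elsewhere.

\begin{proposition}\label{prop.structure}
The clearing vectors are exactly the vectors $r+u$, where $u$ is a circulation.
\end{proposition}

To state the main theorem in the form given in~\cite{CFP}, we recall the uniqueness test introduced there.

\medskip
\noindent\textbf{Algorithm 1} (from~\cite{CFP})\textbf{.}
Set $\calV_0=\calV$ and $I_0=C^+\cup S$. Whenever $I_m$ has been defined, let $I_m'$ be the set of nodes of $\calV_m$ from which $I_m$ is reachable. For $m=1,2,\ldots$, put
\[
\calV_m=\calV_{m-1}\setminus I_{m-1}',\qquad
c^{(m)}_i=\sum_{k\in I_{m-1}'}a_{ki}p_k^*\quad(i\in\calV_m),\qquad
I_m=\{i\in\calV_m:c_i^{(m)}>0\}.
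\]
Stop as soon as $\calV_m=\emptyset$ or $c^{(m)}=0$, that is, as soon as $I_m=\emptyset$.

\begin{theorem}\label{thm.all}
Let $B=(a_{ij})_{i,j\in W}$.
\begin{enumerate}
\item[(a)] A vector $p$ is a clearing vector if and only if $p_i=p_i^*$ for all $i\notin W$ and the subvector $\xi=(p_i)_{i\in W}$ satisfies
\begin{equation}\label{eq.xi}
B\tran\xi=\xi,\qquad 0\leq\xi_i\leq\bar p_i\quad\forall i\in W.
\end{equation}
\item[(b)] There is exactly one clearing vector if $W=\emptyset$, and there are infinitely many otherwise.
\item[(c)] Algorithm~1 stops at some finite step $s$, and $\calV_s=W$. Thus $I_0'\cup\dots\cup I_s'=\calV\setminus W$.
\end{enumerate}
\end{theorem}

Substituting (c) into (a) and (b) gives the first theorem of~\cite[Section~4.3]{CFP}. The second is the following criterion.

\begin{theorem}\label{thm.unique}
The clearing vector is unique if and only if every non-trivial sink component of $\calG$ contains a node of $C^+$ or is reachable from $C^+$.
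\end{theorem}

Proposition~\ref{prop.structure} and both theorems are proved in Appendix~\ref{app.proofs}. Part (c) serves only to match the formulation in~\cite{CFP}; nothing else depends on it.

\begin{remark}
By Proposition~\ref{prop.structure}, $r$ is the least clearing vector, and the equity vector $c+A\tran p-p$ equals $c+A\tran r-r$ for every clearing vector $p$. The invariance of equities~\cite{EN} is thus a consequence of the argument rather than an input to it.
\end{remark}

\subsection{Discussion: Lemma~\ref{lem.compare} vs.\ earlier proofs}

\subsubsection{Arguments based on nonnegative matrices}

The proof in~\cite{CFP} has four preparatory lemmas. They give the extremal properties of $p^*$, a criterion for Schur stability of substochastic matrices, a criterion for positivity of the entries of $p^*$, and a sufficient condition for uniqueness. The positivity criterion uses the Perron--Frobenius theorem and a descent through the strongly connected components. The sufficient condition uses an auxiliary linear program, and is then applied inductively to a sequence of reduced networks. Lemma~\ref{lem.compare} and Proposition~\ref{prop.structure} replace all of this. The analysis in~\cite{MCF} also relies on Perron--Frobenius theory. It covers outside flows of either sign, which our proof does not.

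\subsubsection{Arguments based on concavity}

Stachurski~\cite{St} assumes that $S=\emptyset$ and splits the network into three parts, one of which is $R$. He shows by a Markov chain argument that no payments enter $R$. He then proves a lower bound on the iterates $\Phi^k(0)$, which shows that they become strictly positive on $R$, and applies Du's theorem~\cite{Du}. On the closed part that has no cash, payments are set to zero by convention, so the other clearing vectors are not described.

The first two steps are needed because the usual concavity argument~\cite{Kr,Ke} works with strictly positive fixed points and their extremal ratio. Summing over the level set $\{p_i\geq tq_i\}$ avoids both steps. Zero entries need no special treatment, $R$ need not be separated from the rest of the network, and positivity comes out as a conclusion.

\subsubsection{Arguments based on conservation of money}

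The method of~\cite{EN} starts from two ordered clearing vectors and shows that they yield the same equities. To obtain uniqueness on $R$ in this way, one next shows that the set on which they differ is closed, then sums a second time to see that this set receives no money, and finally proves separately that payments are positive along every walk from $C^+$. Lemma~\ref{lem.compare} needs only one sum and no ordering. The factor $t$ is what makes this possible: for $t=1$ the outside assets cancel from the inequality.

The decomposition in Proposition~\ref{prop.structure} is not new. Sonin and Sonin~\cite[Theorem~2]{SS} write the clearing vectors as a basic solution plus invariant vectors on closed cashless groups, which they call swamps. In the version cited, uniqueness on $R$ is reduced to a comparison statement~\cite[Lemma~2]{SS} whose proof is omitted. That statement follows from Lemma~\ref{lem.compare}, since a clearing vector for smaller outside assets satisfies $p\leq\Phi(p)$. The sufficiency of a reachability condition also appears in~\cite{PW}, in a model with credit default swaps. Circulations are used in~\cite{BHH} to pass from the least clearing state to the others under more general payment rules.

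\subsection{An example}

\begin{example}
Take six banks with unit liabilities on the arcs
\[
1\to2,\quad 2\to3,\quad 3\to2,\quad 4\to2,\quad 4\to5,\quad 5\to6,\quad 6\to5,
\]
and let $c=(\gamma,0,0,0,0,0)\tran$ with $0<\gamma\leq1$. Then $S=\emptyset$, $R=\{1,2,3\}$ and $W=\{5,6\}$. The clearing vectors are
\[
(\gamma,1,1,0,\tau,\tau)\tran,\qquad 0\leq\tau\leq1.
\]
However small $\gamma$ is, it fixes the payments on the cycle $\{2,3\}$. The cycle $\{5,6\}$ also has an incoming arc, but outside money never reaches it. Algorithm~1 finds $I_0'=\{1\}$ and $I_1'=\{2,3,4\}$, and stops with $\calV_2=W$.
\end{example}

\section{Conclusions}\label{sec.conclusions}

The description of all clearing vectors in~\cite{CFP}, and with it the uniqueness criterion, follows from one comparison inequality together with conservation of money. The inequality depends on the nonnegativity of the outside assets and on the proportionality of payments. It does not address senior outside liabilities, or the clearing matrices without the pro-rata rule that form the second topic of~\cite{CFP}.

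\appendix
\section{Appendix}

\subsection{Technical preliminaries}

We use two elementary facts.

\begin{enumerate}
\item[(F1)] \emph{If $M$ is stochastic and $x\leq M\tran x$, then $x=M\tran x$.} Indeed, the two vectors have the same sum of entries.
\item[(F2)] \emph{Every nonempty closed set contains a sink component.} Indeed, a minimal nonempty closed subset coincides with the set reachable from any one of its nodes, so it is strongly connected.
\end{enumerate}

\subsection{Proofs of the main results}\label{app.proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem.compare}]
Put $y=p-tq$ and $N=\{i\notin S:y_i\geq0\}$. We must show that $N\cap R=\emptyset$.

Let $i\in N$. Then $tq_i\leq p_i\leq\bar p_i$ and $\bar p_i>0$, so $q_i<\bar p_i$. Hence $q\geq\Phi(q)$ gives $q_i\geq c_i+(A\tran q)_i$. Subtracting $t$ times this inequality from $p_i\leq c_i+(A\tran p)_i$, we get
\[
y_i+(t-1)c_i\leq\sum_{j\in\calV}a_{ji}y_j .
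\]
Sum over $i\in N$ and write $\alpha_j=\sum_{i\in N}a_{ji}\in[0,1]$. This gives
\begin{equation}\label{eq.key}
\sum_{i\in N}(t-1)c_i\;+\;\sum_{j\in N}(1-\alpha_j)\,y_j\;+\;\sum_{j\notin N}\alpha_j\,(-y_j)\;\leq\;0 .
\end{equation}
A node $j\notin N$ either has $y_j<0$ or is a sink, in which case $\alpha_j=0$. So every term in~\eqref{eq.key} is nonnegative, and therefore zero. It follows that $c_i=0$ for all $i\in N$ and $\alpha_j=0$ for all $j\notin N$. In other words, $N$ contains no node of $C^+$ and no arc enters $N$. Hence $N\cap R=\emptyset$.

If $p$ and $q$ are clearing vectors, then $0\leq p_i<tq_i$ shows that $q$ is positive on $R\setminus S$. Letting $t\downarrow1$ and exchanging $p$ and $q$ shows that they agree there. Both vanish on $S$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop.structure}]
Since $R$ is closed and contains $C^+$, the vector $c+A\tran r$ vanishes outside $R$.

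Let $p$ be a clearing vector and put $u=p-r$. By Lemma~\ref{lem.compare}, $u$ vanishes on $R$. Outside $R$ we have $u=p\leq c+A\tran p=A\tran u$. Thus $0\leq u\leq\bar p$ and $u\leq A\tran u$ everywhere, and $u$ is a circulation by (F1).

Conversely, let $u$ be a circulation. Since $u$ and $c+A\tran r$ have disjoint supports and $u\leq\bar p$,
\[
\Phi(r+u)=\min(\bar p,\;c+A\tran r+u)=\Phi(r)+u .
\]
For the circulation $u=p^*-r$ this yields $\Phi(r)=r$. Hence $\Phi(r+u)=r+u$ for every circulation $u$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm.all}]
(a) The support of a circulation $u$ is closed, because $u_j\geq a_{ij}u_i$. It is disjoint from $R\cup S$, so it lies in $W$. Since $W$ is closed and disjoint from $R$, the circulations are exactly the solutions of~\eqref{eq.xi}, extended by zero. By Proposition~\ref{prop.structure}, $p^*=r$ outside $W$, while $r=0$ on $W$. The same proposition now gives (a).

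\smallskip
(b) If $W=\emptyset$, uniqueness follows from (a). Otherwise $B$ is stochastic, because $W$ is closed. Then $B-I$ is singular, so $B\tran v=v$ for some real vector $v\neq0$. We have $|v|\leq B\tran|v|$, and equality holds by (F1). Since $\bar p$ is positive on $W$, the vector $\xi=\varepsilon|v|$ solves~\eqref{eq.xi} for all sufficiently small $\varepsilon>0$.

\smallskip
(c) The sets $\calV_m$ shrink strictly at each step $m\geq1$ at which the algorithm does not stop, so it stops at some step $s\geq1$. By induction each $\calV_m$ is closed, since $\calV_{m+1}$ consists of the nodes of $\calV_m$ that cannot reach $I_m$.

We first show that $W\subseteq\calV_s$. As $I_0\subseteq R\cup S$, we have $W\subseteq\calV_1$. Suppose that $W\subseteq\calV_m$ with $1\leq m<s$. Each $i\in I_m$ has an incoming arc from a node $k\notin\calV_m$ with $p_k^*>0$. Since $p^*=r$ outside $W$, this node lies in $R$, and so does $i$. Thus $I_m\subseteq R$, and $W\subseteq\calV_{m+1}$.

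For the reverse inclusion, note that $\calV_s$ is closed and disjoint from $C^+\cup S$. So it suffices to show that it is disjoint from $R$. If it is not, a walk from $C^+$ enters $\calV_s$ through some arc $k\to i$. Then $k\in R\setminus S$, so $p_k^*>0$ by Lemma~\ref{lem.compare}. Also $k\in I_{m-1}'$ for some $1\leq m\leq s$, and $i\in\calV_s\subseteq\calV_m$, so $i\in I_m$. This is impossible, because $I_1,\ldots,I_{s-1}$ are disjoint from $\calV_s$ and $I_s$ is empty.

Finally, $I_s'=\emptyset$, so $I_0'\cup\dots\cup I_s'=\calV\setminus\calV_s=\calV\setminus W$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm.unique}]
By Theorem~\ref{thm.all}(b), uniqueness fails if and only if $W\neq\emptyset$. Since $W$ is the largest closed set disjoint from $R\cup S$, (F2) shows that this happens if and only if some sink component is disjoint from $R\cup S$. A sink component is disjoint from $S$ exactly when it is non-trivial. It is disjoint from $R$ exactly when it neither contains a node of $C^+$ nor is reachable from $C^+$.
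\end{proof}

\end{document}
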